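# A Short Proof of the Optimal Rate of Monotone Empirical Bayes Tests for a Normal Mean

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gupta and Li (2001) showed that $(\ln n)^{3/2}/n$ is the minimax rate of the regret of monotone empirical Bayes tests for the sign of a normal mean under linear loss. Their class of priors is defined by bounds on the first absolute moment and on the Bayes threshold, and by a positive lower bound on the curvature of the risk at that threshold. This note gives a short, self-contained proof for the same test and the same class. The upper bound comes from Markov's inequality and a rearrangement, with no normal approximation. The lower bound comes from two explicit priors whose Bayes tests disagree on an interval. The argument also lowers the constant in the upper bound, and it gives the lower bound for all tests, monotone or not, whenever the class is nonempty.

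*AMS subject classification*: Primary 62C12; secondary 62F03, 62C20.

*Keywords and phrases*: Empirical Bayes test, linear loss, minimax regret, sinc kernel.

## 1. Introduction.

Suppose that $\theta$ is drawn from an unknown prior $G$ and that $X\sim N(\theta,1)$ is observed. One must choose between $H_0:\theta\le0$ and $H_1:\theta>0$. A wrong choice costs $|\theta|$ and a correct one costs nothing. In the empirical Bayes setting of Robbins (1956), independent copies $X_1,\dots,X_n$ of $X$ are also available. A test is then a measurable function $\delta(x)=\delta(x;X_1,\dots,X_n)\in[0,1]$, the probability of choosing $H_1$ when $X=x$. Its expected loss is $R(G,\delta)$, and its regret is
$$r(G,\delta)=R(G,\delta)-R(G,\delta_G),$$
where $\delta_G$ is the Bayes test. A test is monotone if it equals $I_{[x\ge c_n]}$ for a threshold $c_n$ computed from $X_1,\dots,X_n$.

Rates for the regret in continuous exponential families were studied by Johns and Van Ryzin (1972), Van Houwelingen (1976) and Karunamuni (1996). For the normal mean, Liang (2000) reached the rate $(\ln n)^{3/2}/n$ when the Bayes threshold lies in a known compact interval. Gupta and Li (2001) reached it without that knowledge. They also proved that no monotone test has a better rate over the class $\mathcal G$ in (2.5) below, provided $\mathcal G$ contains the standard normal prior. Pensky (2003) gave an adaptive monotone test with the same rate, and a lower bound of order $(\ln n)^{1/2}/(n\ln\ln n)$. Chen, Lei, Sudijono, Sun and Xie (2025) determine rates for a compound version of the problem up to logarithmic factors.

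The proof of Gupta and Li is the only one I know that gives both matching bounds. Its upper bound uses the non-uniform Berry–Esseen inequality, second and fourth moments of the estimated threshold, and a separate argument for uniformity in $G$. Here a rearrangement bounds the regret directly, so that one use of Markov's inequality gives the single-prior bound and the uniform bound together.

Their lower bound reduces testing to estimation of the threshold, invokes a theorem of Donoho and Liu (1991), and separates the thresholds of two renormalized priors by estimating oscillatory integrals. Here the two priors need no renormalization, and the difference of their marginal densities has a closed form. One derivative of that difference, at one point, shows that their Bayes tests disagree.

Section 2 fixes notation. Section 3 states the bound for the Gupta–Li test, and Section 4 states the optimal rate. Theorems 3.1, 4.1 and 4.2 imply the theorems with the same numbers in Gupta and Li (2001). The proofs, in Section 5, use nothing deeper than Plancherel's identity.

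## 2. Preliminary.

Call a prior $G$ *regular* if $\mu_G=\int|\theta|\,dG(\theta)<\infty$ and $G$ gives positive mass to both $(-\infty,0)$ and $(0,\infty)$. These are the standing assumptions of Gupta and Li. Let $\varphi$ be the $N(0,1)$ density, and put
$$f_G(x)=\int\varphi(x-\theta)\,dG(\theta),\qquad w_G(x)=-\int\theta\varphi(x-\theta)\,dG(\theta)=-xf_G(x)-f_G'(x).\tag{2.1}$$
Since $|\varphi'|\le1$, $|\varphi''|\le1$ and $\int\varphi=1$,
$$|w_G'|\le\mu_G,\qquad |w_G''|\le\mu_G,\qquad \int|w_G(x)|\,dx\le\mu_G.\tag{2.2}$$

For each $\theta\ne0$, the function $\theta e^{\theta x}$ is strictly increasing in $x$. Hence, for regular $G$,
$$e^{x^2/2}w_G(x)=-\int\theta e^{\theta x}\varphi(\theta)\,dG(\theta)\tag{2.3}$$
is strictly decreasing, and by monotone convergence it runs from $+\infty$ to $-\infty$. So $w_G$ has a unique zero $c_G$, the critical point. Differentiating (2.3) there gives
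$$a_G:=-w_G'(c_G)=\int\theta^2\varphi(c_G-\theta)\,dG(\theta)>0.$$

The loss of a test is $\max\{\theta,0\}-\theta\delta(X)$, so $R(G,\delta)=E\max\{\theta,0\}+E\int\delta(x)w_G(x)\,dx$. Therefore $\delta_G(x)=I_{[x\ge c_G]}$, and
$$r(G,\delta)=E\int|\delta(x)-\delta_G(x)|\,|w_G(x)|\,dx\le\mu_G.\tag{2.4}$$
For positive constants $\mu_0$, $b$ and $L$, the class of Gupta and Li is
$$\mathcal G=\{G\text{ regular}:\ \mu_G<\mu_0,\ |c_G|<b,\ a_G>L\}.\tag{2.5}$$
Throughout, $n\ge3$, $T=(\ln n)^{1/2}$ and $\xi=(\ln\ln n)^{1/2}$. Note that $T\ge\max\{1,\xi\}$, $e^{T^2}=n$ and $e^{\xi^2/2}=T$.

## 3. A monotone test.

Let
$$K(y)=\frac{\sin Ty}{\pi y}=\frac1{2\pi}\int_{-T}^{T}e^{ity}\,dt,\qquad W_n(x)=\frac1n\sum_{j=1}^n\{K'(X_j-x)-X_jK(X_j-x)\}.\tag{3.1}$$
This estimator of $w_G$ was used by Liang (2000). The test of Gupta and Li is
$$\delta_n(x)=I_{[x\ge c_n]},\qquad c_n=-\xi+\int_{-\xi}^{\xi}I_{[W_n(x)>0]}\,dx.\tag{3.2}$$
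It does not depend on $\mu_0$, $b$ or $L$. Only one property of $W_n$ is needed.

**Lemma 3.1.** *There are numbers $s_n>0$, depending only on $n$ and $\mu_0$, such that $s_n^2\sim T^3/(\pi\sqrt{6\pi}\,n)$ and*
$$E\{W_n(x)-w_G(x)\}^4\le s_n^4\qquad\text{whenever }|x|\le\xi\text{ and }\mu_G\le\mu_0.$$

**Theorem 3.1.** *As $n\to\infty$, uniformly over $G\in\mathcal G$,*
$$r(G,\delta_n)\le\frac{\sqrt{2/\pi}+o(1)}{\pi\sqrt3\,a_G}\cdot\frac{(\ln n)^{3/2}}{n}.\tag{3.3}$$
*In particular, (3.3) holds for every fixed regular prior, since each one lies in some class (2.5).*

**Remark 3.1.** The constant of Gupta and Li is $1/(\pi\sqrt3\,a_G)$, which (3.3) lowers by the factor $\sqrt{2/\pi}$. (In their display (3.5), the normalizing factor $n(\ln n)^{-3/2}$ is printed inverted.)

**Remark 3.2.** Bounding the probability of a wrong sign by Markov's inequality goes back to Johns and Van Ryzin (1972). The fourth power is used here because it makes the resulting integral over $x$ converge, so no logarithm is lost. The passage from wrong signs to the threshold $c_n$ is the simplest case of the bathtub principle; see Lieb and Loss (2001).

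## 4. Optimal Rate.

Theorem 3.1 and $a_G>L$ give the following bound for large $n$. The finitely many remaining $n$ are covered by (2.4).

**Theorem 4.1.** *There is $l_1<\infty$, depending only on $\mu_0$, $b$ and $L$, such that $r(G,\delta_n)\le l_1(\ln n)^{3/2}/n$ for all $G\in\mathcal G$ and all $n\ge3$.*

The lower bound uses the fact that small changes of a prior do not leave $\mathcal G$.

**Lemma 4.1.** *If $G\in\mathcal G$ and $G_k$ are priors with $\int|\theta|\,d|G_k-G|(\theta)\to0$, then $G_k\in\mathcal G$ for all large $k$.*

**Theorem 4.2.** *If $\mathcal G$ is nonempty, there is $l_2>0$, depending only on $\mu_0$, $b$ and $L$, such that for all $n\ge3$*
$$\inf_\delta\,\sup_{G\in\mathcal G}r(G,\delta)\ge l_2(\ln n)^{3/2}/n.$$
*The infimum is over all tests based on $n$ past observations, monotone or not.*

**Remark 4.1.** Over every nonempty class (2.5), the minimax rate is therefore $(\ln n)^{3/2}/n$, both among monotone tests and among all tests, and $\delta_n$ attains it.

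**Remark 4.2.** The proof of Theorem 4.2 is a two-point argument in the manner of Le Cam (1973). It is applied to the regret itself, as is usual in classification (see Audibert and Tsybakov (2007)). The idea of a band-limited perturbation that undoes the Gaussian smoothing is taken from Gupta and Li (2001). Related perturbations of a normal prior appear in Kim (2014) and in Polyanskiy and Wu (2021); the latter compute the effect on the marginal through the posterior, as is done below. The saving here comes from using one odd perturbation, with both signs, centred at the critical point.

## 5. Proofs.

### 5.1. Proof of Lemma 3.1.

Fix $|x|\le\xi$ and put $Y=X-x$. Then $W_n(x)$ is the mean of $n$ independent copies of
$$V=\frac1{2\pi}\int_{-T}^{T}(it-X)e^{itY}\,dt=K'(Y)-xK(Y)-\pi^{-1}\sin TY.\tag{5.1}$$
Differentiating $E[e^{itX}\mid\theta]=e^{it\theta-t^2/2}$ in $t$ shows that $E[(it-X)e^{itX}\mid\theta]=-\theta e^{it\theta-t^2/2}$. Hence
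$$EV=-\frac1{2\pi}\int_{-T}^{T}e^{-t^2/2}E[\theta e^{it(\theta-x)}]\,dt.$$
By Fourier inversion, the same expression with the integral over the whole line equals $w_G(x)$. So
$$|EV-w_G(x)|\le\frac{\mu_0}\pi\int_T^\infty e^{-t^2/2}\,dt\le\mu_0n^{-1/2}.$$

Now use the second form of $V$ in (5.1). From $|K|\le T/\pi$ and $|K'|\le T^2/(2\pi)$ we get $|V|\le T^2$. By Plancherel's identity,
$$\int\{K'(y)-xK(y)\}^2dy=\frac1{2\pi}\int_{-T}^T(t^2+x^2)\,dt\le\frac{T^3}{3\pi}+\frac{\xi^2T}\pi.$$
The density of $Y$ is at most $(2\pi)^{-1/2}$, so
$$(EV^2)^{1/2}\le\sigma_n:=(2\pi)^{-1/4}\Big(\frac{T^3}{3\pi}+\frac{\xi^2T}\pi\Big)^{1/2}+\frac1\pi.$$
Expanding the fourth power of a centred sum gives
$$E\{W_n(x)-EV\}^4\le\frac{3(\operatorname{Var}V)^2}{n^2}+\frac{E(V-EV)^4}{n^3}\le\frac{3\sigma_n^4}{n^2}+\frac{16T^8}{n^3}.$$
By Minkowski's inequality we may take $s_n=\mu_0n^{-1/2}+(3\sigma_n^4/n^2+16T^8/n^3)^{1/4}$. Then $s_n^2\sim\sqrt3\,\sigma_n^2/n\sim T^3/(\pi\sqrt{6\pi}\,n)$. ∎

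### 5.2. Proof of Theorem 3.1.

Take $n$ so large that $\xi>b$ and $\mu_0/T<L/2$. Let $G\in\mathcal G$, drop the subscript $G$, and write $y=x-c$ and $\alpha=a-\mu_0/T>L/2$.

*Step 1: The size of $w$.* By (2.2) and Taylor's theorem, $|w(x)+ay|\le\mu_0y^2$. Hence
$$|w(x)|\le\Lambda(y):=a|y|+\mu_0y^2\qquad\text{for all }x,$$
and $|w(x)|\ge\alpha|y|$ for $|y|\le1/T$. For $|y|>1/T$, compare $x$ with the nearer of the points $c\pm1/T$. The monotonicity of (2.3) gives $e^{x^2/2}|w(x)|\ge\alpha/T$. Since $e^{\xi^2/2}=T$, in both cases
$$|w(x)|\ge\alpha\min\{|y|,T^{-2}\}\qquad\text{for }|x|\le\xi.\tag{5.2}$$

*Step 2: Rearrangement.* Let
$$B=\{x\in[-\xi,\xi]:|W_n(x)-w(x)|\ge|w(x)|\},$$
and let $m_-$ and $m_+$ be the Lebesgue measures of the parts of $B$ to the left and to the right of $c$. On $[-\xi,\xi]\setminus B$ the functions $W_n$ and $w$ have the same sign. So (3.2) gives $c-m_-\le c_n\le c+m_+$.

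The function $\Lambda(y)$ increases with $|y|$. Among sets of given measure on one side of $c$, the integral of $\Lambda(x-c)$ is therefore least for the interval adjacent to $c$. Thus
$$\int|\delta_n-\delta_G|\,|w|\,dx\le\int_{c-m_-}^{c+m_+}\Lambda(x-c)\,dx\le\int_B\Lambda(x-c)\,dx.\tag{5.3}$$

*Step 3: Markov's inequality.* Put $\tau=s_n/\alpha$. By Lemma 3.1 and (5.2), for $|x|\le\xi$ and $x\ne c$,
$$P(x\in B)\le\min\{1,s_n^4/w(x)^4\}\le\min\{1,\tau^4/y^4\}+\tau^4T^8.$$
Take expectations in (5.3), and note that $|y|\le2\xi$ on $B$. By (2.4),
$$\begin{aligned}r(G,\delta_n)&\le\int_{-\infty}^\infty\Lambda(y)\min\{1,\tau^4/y^4\}\,dy+2\xi\Lambda(2\xi)\tau^4T^8\\&=2a\tau^2+\tfrac83\mu_0\tau^3+2\xi\Lambda(2\xi)\tau^4T^8.\end{aligned}$$
Since $L<a\le\mu_0$, we have $\alpha/a\to1$ and $\tau=O(T^{3/2}n^{-1/2})$ uniformly over $\mathcal G$. So the last two terms are uniformly $o(1/n)$, and the first is $(2+o(1))s_n^2/a$. Inserting $s_n^2\sim T^3/(\pi\sqrt{6\pi}\,n)$ gives (3.3). ∎

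### 5.3. Proof of Lemma 4.1.

The hypothesis gives $\mu_{G_k}\to\mu_G$. By (2.1) it also gives $w_{G_k}\to w_G$ and $w'_{G_k}\to w'_G$ uniformly. So for each $\eta>0$ and all large $k$,
$$w_{G_k}(c_G-\eta)>0>w_{G_k}(c_G+\eta).$$
Such a $G_k$ has mass on both open half-lines, and its critical point is within $\eta$ of $c_G$. Hence $c_{G_k}\to c_G$ and $a_{G_k}=-w'_{G_k}(c_{G_k})\to a_G$. The strict inequalities in (2.5) therefore hold for large $k$. ∎

### 5.4. Proof of Theorem 4.2.

A test may ignore observations, so the minimax regret is nonincreasing in $n$. It is therefore enough to treat large $n$.

*Step 1: Two priors.* Let $\rho=\varphi*\varphi$ be the $N(0,2)$ density. By Lemma 4.1, mixing a member of $\mathcal G$ with a small positive proportion of $N(0,2)$ gives a prior $G_0\in\mathcal G$. Fix this prior and let $c=c_{G_0}$. The ratio $\rho(\theta)/\varphi(\theta-c)$ is bounded away from zero, so for some $\beta>0$
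$$dG_0(\theta)\ge\beta\varphi(\theta-c)\,d\theta.\tag{5.4}$$
(If $N(0,1)\in\mathcal G$, one can simply take $G_0=N(0,1)$, $c=0$ and $\beta=1$.) Define
$$H(\theta)=\int_0^Te^{t^2/4}\sin(t\theta)\,dt,\qquad\epsilon=\Big(\frac\beta{2nT}\Big)^{1/2},$$
$$dG_\pm(\theta)=dG_0(\theta)\pm\epsilon\,\varphi(\theta-c)H(\theta-c)\,d\theta.$$
Since $H$ is odd, $G_\pm$ have total mass one. Also $\epsilon\sup|H|\le\epsilon Tn^{1/4}\to0$. So for large $n$ they are priors by (5.4), and they lie in $\mathcal G$ by Lemma 4.1. Below, the subscripts $0,+,-$ refer to $G_0,G_+,G_-$.

As a function of $\theta$, the product $\varphi(y-\theta)\varphi(\theta)$ is $\rho(y)$ times the $N(y/2,1/2)$ density. Under that law, $\sin(t\theta)$ has mean $e^{-t^2/4}\sin(ty/2)$. Therefore
$$f_\pm(c+y)=f_0(c+y)\pm\epsilon\rho(y)q(y),\qquad q(y)=\int_0^T\sin(ty/2)\,dt=\frac{4\sin^2(Ty/4)}y.\tag{5.5}$$
Moreover,
$$q(0)=0,\qquad q'(0)=T^2/4,\qquad\int q(y)^2\,dy=2\pi T.\tag{5.6}$$
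The last equality is Plancherel's identity for $iq(y)=\int_{-T/2}^{T/2}\operatorname{sgn}(t)e^{ity}\,dt$.

*Step 2: The past data cannot separate the priors.* By (5.4), $f_0(c+y)\ge\beta\rho(y)$. Use this with $\rho\le1/(2\sqrt\pi)$ and the inequality $\sqrt{A^2-D^2}\ge A-D^2/A$, valid for $A>0$ and $|D|\le A$. Then (5.5) and (5.6) give
$$\int\sqrt{f_+f_-}\ge1-\frac{\epsilon^2}\beta\int\rho q^2\ge1-\frac{\sqrt\pi}{2n}\ge1-\frac1n.$$
Let $p_\pm$ be the joint densities of $X_1,\dots,X_n$ under $G_\pm$. By the Cauchy–Schwarz inequality and $\int\max\{p_+,p_-\}\le2$,
$$\int\min\{p_+,p_-\}\ge\frac12\Big(\int\sqrt{p_+p_-}\Big)^2\ge\frac12\Big(1-\frac1n\Big)^{2n}\ge\frac1{32}.$$
Consequently, for every test $\delta$ and every $x$,
$$E_+[1-\delta(x)]+E_-[\delta(x)]\ge1/32.\tag{5.7}$$

*Step 3: The Bayes tests disagree.* Since $w_0(c)=0$, equations (2.1), (5.5) and (5.6) give
$$w_\pm(c)=\mp2h,\qquad\text{where}\quad h=\frac{\epsilon\rho(0)T^2}8,\qquad h^2=\frac{\beta T^3}{512\pi n}.$$
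By (2.2), $|w_\pm'|\le\mu_0$. So $w_+\le-h$ and $w_-\ge h$ on the interval $J=[c-h/\mu_0,\,c+h/\mu_0]$. On $J$, the Bayes test is thus $1$ for $G_+$ and $0$ for $G_-$. By (2.4) and (5.7), every test $\delta$ satisfies
$$r(G_+,\delta)+r(G_-,\delta)\ge h\int_J\{E_+[1-\delta(x)]+E_-[\delta(x)]\}\,dx\ge\frac{h^2}{16\mu_0}=\frac\beta{2^{13}\pi\mu_0}\cdot\frac{(\ln n)^{3/2}}n.$$
One of the two regrets is at least half of this. ∎
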